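# Sharp Signal Boundaries for Weighted Jensen-Shannon Feature Screening in Two Regimes of Table Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Deng proved sure screening for the weighted Jensen-Shannon index when every important covariate has index at least of order $N^{-\tau}$, $\tau<1/2$. This paper determines, in two regimes and up to a factor $1+o(1)$, the smallest index at which any procedure can screen uniformly. Suppose the response has $R$ classes, each of $P$ covariates has at most $L$ categories, $d_0$ covariates depend marginally on the response, and $d$ are retained. Put $t=\ln\{(P-d_0)/(d-d_0+1)\}$, $u=\ln d_0$ and $s=t+u$, and assume $t\to\infty$ and $s=o(N)$.

If $R,L\ge3$ and $RL=o(s)$, the minimax boundary is $\Psi(t,u)/N$ bits, where $\Psi$ is given by an optimization over two-point distributions. When also $u=o(t)$, the boundary is $t/(2N)$ and the original screening rule attains it. If $s=o(RL)$ and $(R+L)\ln(R+L)\ll\sqrt{RLs}\ll N$, the boundary is $\sqrt{RL}(\sqrt t+\sqrt u)/N$ bits. It is attained by a new randomized statistic tuned with $t$ and $u$. No lower bound on cell probabilities and no condition on the dependence among covariates is needed.

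**Keywords:** Ultra-High-Dimensional, Multi-Classified, Weighted Jensen-Shannon Divergence, Sure Screening, Minimax Boundary

## 1. Introduction

Genetic and text classification studies often record far more covariates than observations. A common first step is to score each covariate separately and keep a short list. The value of this step depends on how weak an important covariate can be before it drops off the list.

Fan and Lv [1] introduced the sure screening property. For categorical responses, Huang *et al.* [2] used Pearson's statistic, Cui *et al.* [3] compared conditional and unconditional distribution functions, and Ni and Fang [4] used information gain (IG-SIS). Zhang [5] recently used categorical distance correlation with a bounded number of categories. Jiang and Deng [6] ranked covariates by a weighted Jensen-Shannon divergence $e_j$ (WJS-SIS). Their main theorem assumes conditional probabilities bounded away from 0 and 1, and $e_j\ge2cN^{-\tau}$ for important covariates, with $\tau<1/2$. It bounds the probability of a large estimation error by $12PRL\exp(-CN^{1-2\tau})$, where the proof gives $C$ of order $(RL)^{-2}$.

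Stronger rates are known for testing a single table. Bhattacharyya *et al.* [7] analyzed empirical mutual information. Diakonikolas *et al.* [8] found the order of the high-confidence sample complexity in total variation. Seyfried *et al.* [9] treated squared Hellinger distance, which is comparable to $e_j$, at constant confidence and up to logarithms. Svetlichnyy [10] removed the logarithms. Exact constants are known for selection in Gaussian and chi-square sequence models [11] [12], and for uniformity testing in $\ell_p$ distances [13] [14]. These results do not give the constant for screening tables with unknown margins and arbitrarily rare cells.

This paper first strengthens the theorem of [6] to a finite-sample bound that allows $\tau<1$. Its main results then identify the exact boundary in the two regimes stated in the abstract, with lower bounds that apply to every procedure.

Several ingredients come from earlier work.

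- The small-table argument follows Hoeffding's analysis of the likelihood ratio test [15]. It uses the Rényi form of error exponents for independence testing [16] [17], the two-point reduction of Harremoës and Vajda [18], and Agrawal's concentration inequality [19].
- The large-table statistic modifies the centered chi-square statistic of [20].
- The lower bounds use random perturbations as in [21] and Bayes selection as in [11] [22].

Section 2 defines the procedures and Section 3 states the theorems. Section 4 compares them with earlier results and Section 5 concludes. The proofs are in the Appendix.

## 2. Method

### 2.1. Basic Assumption

The data are $N$ independent copies of $(Y,X_1,\dots,X_P)$, with $Y\in\{1,\dots,R\}$ and $X_j\in\{1,\dots,L\}$. Probabilities may be zero, so the covariates may have different numbers of categories. Continuous covariates sliced at nonrandom cut points are included, with $X_j$ denoting the sliced variable.

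Let $D$ be the set of $j$ for which $X_j$ and $Y$ are dependent, and let $d_0=|D|\ge1$. A screening rule, possibly randomized, returns a set $\hat D$ of size $d$, where $d_0\le d<P$. When $d=d_0$, the event $D\subseteq\hat D$ is exact recovery. Write

$$K=RL,\qquad t=\ln\frac{P-d_0}{d-d_0+1},\qquad u=\ln d_0,\qquad s=t+u .$$

### 2.2. Divergences

For $x,y\ge0$, with the usual conventions at zero, define

$$\mathrm{js}(x,y)=\frac x2\log_2\frac{2x}{x+y}+\frac y2\log_2\frac{2y}{x+y},$$

$$\mathrm{kl}(x,y)=x\ln\frac xy-x+y,\qquad \Delta(x,y)=\frac{(x-y)^2}{x+y}.$$

For nonnegative arrays, $\mathrm{JS}$, $\mathrm{KL}$ and $H^2$ denote the entrywise sums of $\mathrm{js}$, $\mathrm{kl}$ and $(\sqrt x-\sqrt y)^2$. As in [6], JS is measured in bits.

### 2.3. WJS-SIS and Mutual Information Ranking

Let $\pi$ be an $R\times L$ probability table with class margin $p$ and category margin $\pi_+=(\pi_{+l})$. Its weighted Jensen-Shannon index and its mutual information are

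$$e(\pi)=\sum_rp_r\,\mathrm{JS}\{\pi(\cdot\mid r),\pi_+\},\qquad I(\pi)=\mathrm{KL}(\pi,p\otimes\pi_+).$$

Because js is homogeneous,

$$e(\pi)=\mathrm{JS}(\pi,p\otimes\pi_+)=\sum_l\pi_{+l}\,\mathrm{JS}\{\pi(\cdot\mid l),p\}.\tag{1}$$

Let $\pi_j$ and $\hat\pi_j$ be the true and empirical tables of $(Y,X_j)$, and put $e_j=e(\pi_j)$ and $\hat e_j=e(\hat\pi_j)$. WJS-SIS retains the $d$ largest $\hat e_j$. Mutual information ranking retains the $d$ largest $I(\hat\pi_j)$; this is IG-SIS without its normalizing factor.

### 2.4. TQ-SIS

Large tables are handled by a trimmed quadratic statistic. Fix $\omega\in(0,1/4)$ and put $m=2\omega^{-2}\ln\{2(R+L)\}$. A group of $n$ observations is *trimmed* as follows.

- If $n<m$, discard the group and give it nominal size 0.
- Otherwise give it nominal size $(1-\omega)n$. Keep a uniformly random subset whose size is Poisson with that mean, conditioned to be at most $n$.

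First trim each response class independently, obtaining nominal sizes $\nu_r$. For covariate $j$, regroup the surviving observations by category and trim again, obtaining nominal sizes $\nu'_l$. Let $Z_{rl}$ be the final cell counts, and put

$$\lambda_{rl}=\nu_r\nu'_l\Big/\sum_{r'}\nu_{r'},$$

with $0/0=0$. The two passes allow an unimportant covariate to be analyzed as a table of independent Poisson counts with the known means $\lambda_{rl}$.

Define

$$\alpha=\frac{\sqrt t+\omega\sqrt s}{\sqrt K},\qquad\beta=\frac{\sqrt u+\omega\sqrt s}{\sqrt K},\qquad h=\alpha+\beta,$$

$$\phi_\lambda(z)=\frac{(z-\lambda)^2-z}{\lambda+h}+\frac{h^2(z-\lambda)}{(\lambda+h)^2},\qquad f_\lambda(z)=1+\alpha\phi_\lambda(z)+h^3e^{(\sqrt z-\sqrt\lambda)^2/2}.$$

For integers $z\ge0$ one has $(z-\lambda)^2-z\ge-2\lambda$, so $\phi_\lambda\ge-2-h$. Hence $1+\alpha\phi_\lambda>0$ whenever $h<1/3$, which holds eventually under condition (C3) below. TQ-SIS retains the $d$ largest values of

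$$V_j=\sum_{r,l}\ln f_{\lambda_{rl}}(Z_{rl}).$$

## 3. Theoretical Properties

Let $\mathcal M(\varepsilon)$ contain all joint laws with $|D|=d_0$ and $\min_{j\in D}e_j\ge\varepsilon$. The best guaranteed screening probability is

$$\mathcal S(\varepsilon)=\sup_{\hat D}\ \inf_{\mathcal M(\varepsilon)}\Pr(D\subseteq\hat D).$$

All dimensions may vary with $N$. A sequence $\varepsilon^*$ is *the boundary* if, for every fixed $\eta\in(0,1)$,

$$\mathcal S\{(1+\eta)\varepsilon^*\}\to1\qquad\text{and}\qquad\mathcal S\{(1-\eta)\varepsilon^*\}\to0 .$$

A rule *attains* the boundary if it achieves the first limit.

**Condition 1 (C1).** $t\to\infty$ and $s=o(N)$.

**Condition 2 (C2).** $R,L\ge3$ and $K=o(s)$.

**Condition 3 (C3).** $s=o(K)$, $\ (R+L)\ln(R+L)=o(\sqrt{Ks})$ and $\sqrt{Ks}=o(N)$.

Condition (C1) says that a vanishing fraction of the unimportant covariates is retained. It permits $\ln P=o(N)$. Conditions (C2) and (C3) are alternatives, describing small and large tables. The middle part of (C3) limits the disparity between $R$ and $L$; for $R\asymp L$ it reads $\ln^2R=o(s)$. Under (C3), a table may have many more cells than there are observations.

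### The Properties of Sure Screening and Ranking Consistency

The first theorem needs none of these conditions.

**Theorem 3.1.** For every $x>0$,

$$\Pr\Big(\max_j\big|\sqrt{\hat e_j}-\sqrt{e_j}\big|>x\Big)\le P\,2^K e^{-Nx^2/6}.\tag{2}$$

Let $\delta\in(0,1)$ and $z=K+\ln(1/\delta)$. If

$$\min_{j\in D}\sqrt{Ne_j}>\sqrt{t+z}+\sqrt{6(u+z)},$$

then WJS-SIS satisfies $\Pr(D\subseteq\hat D)\ge1-2\delta$.

In particular, suppose $\min_De_j\ge cN^{-\tau}$ with $c>0$ and $0\le\tau<1$, and $\ln P+RL=o(N^{1-\tau})$. Then, for some $c'>0$ and all large $N$,

$$\Pr\Big(\min_{j\in D}\hat e_j>\max_{j\notin D}\hat e_j\Big)\ge1-2\exp(-c'N^{1-\tau}).$$

For probability vectors $a,b$ and $0<\theta<1$, put $\rho_\theta(a,b)=\sum_ra_r^\theta b_r^{1-\theta}$. Define

$$B(\theta)=\sup_{a\ne b}\frac{\mathrm{JS}(a,b)}{1-\rho_\theta(a,b)^{1/\theta}},\qquad \Psi(t,u)=\inf_{0<\theta<1}B(\theta)\Big(\frac{1-\theta}{\theta}\,t+u\Big),\tag{3}$$

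where the supremum is over distributions on two points. Lemma 3 shows that

$$t/2+u\le\Psi(t,u)\le t+u,\qquad\Psi(t,0)=t/2,\qquad\Psi(0,u)=u.\tag{4}$$

**Theorem 3.2 (small tables).** Under (C1) and (C2), the boundary is

$$\varepsilon^*=\Psi(t,u)/N,$$

and mutual information ranking attains it. If also $u=o(t)$, then $\varepsilon^*\sim t/(2N)$ and WJS-SIS attains it. The impossibility statement needs only (C1) and $R,L\ge3$.

**Theorem 3.3 (large tables).** Under (C1) and (C3), the boundary is

$$\varepsilon^*=\frac{\sqrt{RL}\,\big(\sqrt t+\sqrt u\big)}{N}.$$

TQ-SIS attains it when $\omega$ is a sufficiently small constant depending on $\eta$.

When $d=d_0$, the proofs show that every important score strictly exceeds every unimportant score with probability tending to one. Both theorems therefore also give the boundary for ranking consistency in probability.

In the window $K\asymp s$, under (C1) with $R,L\ge3$, Theorem 3.1 and the impossibility part of Theorem 3.2 show that the required index has order $s/N$.

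## 4. Comparison with Existing Results

Table 1 considers exact recovery with $R=L\ge3$ and $\ln d_0=o(\ln P)$, under (C1). The second column follows from inequality (8) of [6]. The third follows by repeating the test of [10] on disjoint subsamples and taking a majority vote.

**Table 1.** Minimum index used by each approach.

| Regime | Sufficient order from [6] | Sufficient order from [10] | Exact boundary |
|---|---|---|---|
| (C2) | $R^2\sqrt{\ln P/N}$ | $R\ln P/N$ | $\ln P/(2N)$ |
| (C3) | $R^2\sqrt{\ln P/N}$ | $R\ln P/N$ | $R\sqrt{\ln P}/N$ |

**The chi-square approximation gives too small a constant.** The boundary of [12] for the noncentrality parameter is $2(\sqrt t+\sqrt u)^2$. Near a fixed positive product table, that parameter is asymptotic to $(8\ln2)Ne_j$. For $u=0$ this suggests $Ne_j\approx0.361\,t$, whereas the minimax value is $t/2$. Rare categories account for the difference.

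**The shared response matters.** The table $\mathrm{diag}(1-x,x)$ has $e\sim3x/2$ as $x\to0$. With probability $(1-x)^N$, its sample equals that of a constant, and hence independent, pair. Suppose $u\to\infty$ and $u=o(N)$. A single-table test of level at most $1/2$ with type II error at most $1/d_0$ then needs $Ne\ge(3/2-o(1))u$. By (4), this exceeds the small-table boundary whenever $\limsup t/u<1/2$. Screening does better because atypical class counts are one event shared by all the covariates.

## 5. Conclusion

The sufficient signal condition of [6] has been replaced by an asymptotically exact one in two regimes. For small tables, mutual information ranking is minimax without tuning, and WJS-SIS is minimax when $u=o(t)$. For large tables satisfying (C3), the boundary has a closed form and TQ-SIS attains it.

The paper does not determine the constant when $RL\asymp s$, or the boundary for large tables outside (C3). Slicing at sample quantiles and adaptation of TQ-SIS to unknown $d_0$ are also not treated.

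## Appendix

Seven lemmas precede the proofs of the theorems. Endres and Schindelin [23] proved that $\sqrt{\mathrm{js}}$ satisfies the triangle inequality on $[0,\infty)$. By Minkowski's inequality, $\sqrt{\mathrm{JS}}$ is therefore a metric on nonnegative arrays. The proofs also use the standard fact that taking margins does not increase $H$ or KL.

**Lemma 1.** For $x,y\ge0$,

$$\mathrm{js}\le\Delta/2\le(\sqrt x-\sqrt y)^2\le\mathrm{kl},\qquad \mathrm{js}\le\mathrm{kl}/2.\tag{5}$$

For probability tables $\pi$ and $\pi'$,

$$\big(\sqrt{e(\pi')}-\sqrt{e(\pi)}\big)^2\le3\,\mathrm{KL}(\pi',\pi).\tag{6}$$

*Proof.* The first inequality is from [24]. It holds because $2\,\mathrm{js}/(x+y)$ is a power series in $\{(x-y)/(x+y)\}^2$ with no constant term and with nonnegative coefficients summing to one. The next two follow from $(\sqrt x+\sqrt y)^2\le2(x+y)$ and $\ln\sqrt{y/x}\le\sqrt{y/x}-1$.

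For the last inequality in (5), let $g(x)=\mathrm{kl}(x,1)/2-\mathrm{js}(x,1)$. Then $g(0)=g(1)=g'(1)=0$ and

$$g''(x)=\frac1{2x}\Big(1-\frac1{(1+x)\ln2}\Big).$$

With $x_0=1/\ln2-1<1$, the function $g$ is convex, and hence nonnegative, on $[x_0,\infty)$. It is concave on $[0,x_0]$, so it is nonnegative there too.

The KL divergence between the products of the margins of $\pi'$ and $\pi$ is at most $2\,\mathrm{KL}(\pi',\pi)$. By (1), (5) and the triangle inequality, (6) holds with the constant $(1+2^{-1/2})^2<3$. ∎

**Lemma 2.** Let $\hat\pi$ be the empirical distribution of $N$ draws from a distribution $\pi$ on $K$ points. For $0<\kappa\le1$,

$$\Pr\{N\,\mathrm{KL}(\hat\pi,\pi)>x\}\le\kappa^{-K}e^{-(1-\kappa)x}.\tag{7}$$

If $Z$ is Poisson with mean $\mu$, then

$$\mathrm E\,e^{(\sqrt Z-\sqrt\mu)^2/2}\le3.\tag{8}$$

*Proof.* Theorem I.3 of [19] states that $\mathrm E\exp\{(1-\kappa)N\,\mathrm{KL}(\hat\pi,\pi)\}\le\kappa^{-(K-1)}$. Markov's inequality gives (7). The two Poisson Chernoff bounds and (5) give $\Pr\{(\sqrt Z-\sqrt\mu)^2>x\}\le2e^{-x}$, and integration gives (8). ∎

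**Lemma 3.** The function $\Psi$ is homogeneous, nondecreasing and continuous on $[0,\infty)^2$, and it satisfies (4).

*Proof.* Put $\gamma=(1-\theta)/\theta$. Distributions with disjoint supports give $B(\theta)\ge1$. Taking $a=(1,0)$ and $b=(1-x,x)$ with $x\to0$ gives $\gamma B(\theta)\ge1/2$. Hence $\Psi\ge t/2+u$.

By (5) and the Cauchy-Schwarz inequality,

$$\mathrm{JS}(a,b)\le1-\sum_r\frac{2a_rb_r}{a_r+b_r}\le1-\rho_{1/2}^2.$$

So $B(1/2)=1$ and $\Psi\le t+u$.

For $\theta\ge1/2$, let $g(x)=(\theta x+1-\theta-x^\theta)/\{\theta(1-\theta)\}$. Then $g(1)=g'(1)=0$ and $g''=x^{\theta-2}$. On $(0,1]$, $g''\ge1/x$, so $g\ge\mathrm{kl}(\cdot,1)\ge2\,\mathrm{js}(\cdot,1)$. On $[1,\infty)$,

$$g''\ge x^{-3/2}\ge\frac1{x(1+x)\ln2}=2\,\partial_x^2\,\mathrm{js}(x,1),$$

so $g\ge2\,\mathrm{js}(\cdot,1)$ there as well. It follows that $\mathrm{JS}\le\min\{1,(1-\rho_\theta)/v\}$, where $v=2\theta(1-\theta)$. Since $w\mapsto1-(1-w)^{1/\theta}$ is increasing and concave,

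$$B(\theta)\le\{1-(1-v)^{1/\theta}\}^{-1}.$$

Thus $\gamma B(\theta)\to1/2$ as $\theta\to1$, which gives $\Psi(t,0)=t/2$.

Finally, $\Psi$ is an infimum of nondecreasing linear functions. It is therefore homogeneous, nondecreasing, concave and upper semicontinuous. The last two properties give continuity on the segment $t+u=1$, and homogeneity extends it to the quadrant. ∎

**Lemma 4.** If $\pi$ and $\pi'$ have the same class margin $p$ and $\mathrm{KL}(\pi',\pi)<\infty$, then

$$e(\pi)\le\Psi\{I(\pi'),\mathrm{KL}(\pi',\pi)\}.$$

*Proof.* First, the inequality

$$\mathrm{JS}(a,b)\le B(\theta)\{1-\rho_\theta(a,b)^{1/\theta}\}\tag{9}$$

holds on every finite alphabet. To see this, suppose $v=\sum_r(a_r-b_r)_+>0$. For each pair $(r,r')$ with $a_r>b_r$ and $a_{r'}<b_{r'}$, take the fraction $(b_{r'}-a_{r'})/v$ of both masses at $r$ and the fraction $(a_r-b_r)/v$ of both masses at $r'$. This two-point piece has equal total mass under $a$ and $b$. These pieces, together with the letters where $a_r=b_r$, exhaust both distributions. So $(\mathrm{JS},\rho_\theta)$ is a convex combination of two-point values, and (9) follows from the concavity of $1-\rho^{1/\theta}$.

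Next let $a,b,c$ be probability vectors, let $x,y>0$, and put $\gamma=(1-\theta)/\theta$ and $\rho=\rho_\theta(a,b)$. When the left side below is finite, direct expansion gives

$$\gamma x\,\mathrm{KL}(c,b)+\mathrm{KL}(xc,ya)=\frac x\theta\,\mathrm{KL}\Big(c,\frac{a^\theta b^{1-\theta}}{\rho}\Big)+\mathrm{kl}(x,y\rho^{1/\theta})+y(1-\rho^{1/\theta}).\tag{10}$$

By (9), the left side is at least $y\,\mathrm{JS}(a,b)/B(\theta)$. This lower bound also holds when $x=0$.

Apply it to each category with $\pi_{+l}>0$, taking $b=p$, $x=\pi'_{+l}$, $c=\pi'(\cdot\mid l)$, $y=\pi_{+l}$ and $a=\pi(\cdot\mid l)$. Summing and using (1) gives $e(\pi)\le B(\theta)\{\gamma I(\pi')+\mathrm{KL}(\pi',\pi)\}$. Now take the infimum over $\theta$. ∎

A *component* consists of numbers $x,y>0$ and strictly positive two-point distributions $a,b,c$. Its gain and its two costs are

$$\Gamma=y\,\mathrm{JS}(a,b),\qquad C_0=x\,\mathrm{KL}(c,b),\qquad C_1=\mathrm{KL}(xc,ya).$$

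For a finite family of components, these quantities are added.

**Lemma 5.** Let $\bar t,\bar u\ge0$ with $\bar t+\bar u=1$, and let $\eta\in(0,1)$. There is a family of at most two components with $\Gamma>(1-\eta)\Psi(\bar t,\bar u)$ and the following properties.

- If $\bar t>0$, then $C_0<\bar t$. If $\bar t=0$, then $c=b$ in every component.
- If $\bar u>0$, then $C_1<\bar u$. If $\bar u=0$, then $c=a$ and $x=y$ in every component.

*Proof.* Suppose first that $\bar t,\bar u>0$. Let $\Phi(t,u)$ be the supremum of $\Gamma$ over finite families, including the empty one, with $C_0\le t$ and $C_1\le u$. By (9) and (10), $0\le\Phi\le\Psi$. Scaling and concatenating families show that $\Phi$ is homogeneous and concave. It therefore has a supporting linear function at $(\bar t,\bar u)$: there are $A_0,A_1\ge0$ with $\Phi(t,u)\le A_0t+A_1u$ everywhere and equality at that point.

Take $A_0'>A_0$ and $A_1'>A_1$, and choose $\theta$ with $(1-\theta)/\theta=A_0'/A_1'$. Apply $\Gamma\le A_0'C_0+A_1'C_1$ to the component with $y=1$, $x=\rho^{1/\theta}$ and $c=a^\theta b^{1-\theta}/\rho$. By (10), $\mathrm{JS}(a,b)\le A_1'(1-\rho^{1/\theta})$. This extends to all two-point $a,b$ by continuity. Hence $B(\theta)\le A_1'$ and $\Psi(\bar t,\bar u)\le A_0'\bar t+A_1'\bar u$. Letting $A_i'\downarrow A_i$ gives $\Phi(\bar t,\bar u)=\Psi(\bar t,\bar u)$.

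Choose a nearly optimal finite family. Optimizing the scales of its components is a bounded linear program with two constraints, so some optimum uses at most two components. A slight reduction of the scales makes both constraints strict.

If $\bar u=0$, use one component with $c=a$ and $x=y$. The ratio $\Gamma/C_0=\mathrm{JS}(a,b)/\mathrm{KL}(a,b)$ approaches $1/2$ when first $a\to(1,0)$ and then $b\to(1,0)$. If $\bar t=0$, take $c=b$ and let $x/y\to0$. Then $\Gamma/C_1\to\mathrm{JS}(a,b)$, which can be arbitrarily close to 1. In both cases, scaling and (4) finish the proof. ∎

**Lemma 6.** Let $t\to\infty$. Consider a prior of the following form. The law of $Y$ is nonrandom, $D$ is a uniform $d_0$-subset, and the covariates are conditionally independent given $Y$. Covariates outside $D$ have a common law independent of $Y$. The conditional laws of those in $D$ are drawn independently from a common prior. Assume that $\min_De_j\ge\varepsilon>0$ with prior probability tending to one.

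Given the response vector, let $F_0$ and $F_1$ be the laws of a data column outside and inside $D$, averaged over the prior. Suppose the following hold for a constant $c_0>0$, uniformly over a set of response vectors whose probability tends to one.

1. There are probability measures $G_0,G_1,G_*$, an event $E$ with $G_*(E)\to1$, and a map from $E$ to columns, such that the image of $G_i$ restricted to $E$ is at most $F_i$ for $i=0,1$.
2. Either $G_*=G_0$, or $G_*\{\ln(dG_*/dG_0)\le(1-c_0)t\}\to1$.
3. Either $G_*=G_1$, or $u\to\infty$ and $G_*\{\ln(dG_*/dG_1)\le(1-c_0)u\}\to1$.

Then $\mathcal S(\varepsilon)\to0$.

*Proof.* It suffices to show that the Bayes probability of success tends to zero. Given the columns $\mathbf x_j$, the posterior weight of $D$ is proportional to $\prod_{j\in D}F_1(\mathbf x_j)\prod_{j\notin D}F_0(\mathbf x_j)$. Exchanging a selected index for an unselected one with a larger or equal ratio $F_1/F_0$ cannot lower the posterior probability of $D\subseteq\hat D$. So a Bayes rule keeps the $d$ largest ratios, with ties broken by independent uniform variables.

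Append these uniform variables to all the spaces. Choose an upper set $A$ for the resulting order with $F_0(A)=te^{-t}$. The number of unimportant columns in $A$ is binomial with mean $(d-d_0+1)t$. By Chebyshev's inequality, it is at least $d-d_0+1$ with probability tending to one. In that case success requires every important column to lie in $A$. The success probability is therefore at most $F_1(A)^{d_0}+o(1)$.

Let $A'\subseteq E$ be the preimage of $A$. Since $G_0(A')\le te^{-t}$, assumption 2 gives $G_*(A')\to0$, and so $G_*(E\setminus A')\to1$. Also $1-F_1(A)\ge G_1(E\setminus A')$. By assumption 3, the last probability either tends to one, or is at least $(1-o(1))e^{-(1-c_0)u}$ with $u\to\infty$. As $d_0=e^u$, both cases give $F_1(A)^{d_0}\to0$. ∎

The last lemma provides the constant in Theorem 3.3.

**Lemma 7.** Fix $\omega\in(0,1/4)$ and put $k=\beta/\alpha$. For all sufficiently small $h$, all $\lambda,\mu\ge0$, and $Z$ Poisson with mean $\mu$,

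$$\mathrm E f_\lambda(Z)^{-k}\le\exp\big[-\beta\{(1-\omega)\Delta(\mu,\lambda)-(1+\omega)h\}\big].\tag{11}$$

If $\mu=\lambda$, then $\mathrm Ef_\lambda(Z)\le1+3h^3$.

*Proof.* The last claim follows from $\mathrm E\phi_\lambda(Z)=0$ and (8).

For (11), write $T=\Delta(\mu,\lambda)$, $q=1/(\lambda+h)$ and $v=\mu-\lambda$. Note that $k_0\le k\le1/k_0$, where $k_0=\omega/(1+\omega)$. All estimates below are uniform in $\lambda$ and $\mu$ as $h\to0$.

*Case 1: $T>h^{-1/2}$.* By (5), $(\sqrt Z-\sqrt\lambda)^2\ge T/4-(\sqrt Z-\sqrt\mu)^2$. Keeping only the last term of $f_\lambda$ and using (8),

$$\mathrm Ef_\lambda^{-k}\le h^{-3k}\,\mathrm Ee^{-k_0(\sqrt Z-\sqrt\lambda)^2/2}\le3h^{-3k}e^{-k_0T/8}\le e^{-\beta T}$$

for small $h$.

In the remaining cases, choose a function $\psi$ with $-O(h^{-1/2})\le\psi\le\phi_\lambda$. Then $f_\lambda\ge1+\alpha\psi\ge1-o(1)$. Since $k\alpha=\beta$ and $k(k+1)\alpha^2=\beta h$, Taylor's theorem for $(1+x)^{-k}$ gives

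$$\mathrm Ef_\lambda^{-k}\le1-\beta\Big\{\mathrm E\psi-(1+o(1))\frac h2\,\mathrm E\psi^2\Big\}.\tag{12}$$

It suffices to bound the expression in braces below by $(1-\omega)T-(1+\omega)h$. Let $M\ge8$ be the absolute constant chosen in Case 2.

*Case 2: $T\le h^{-1/2}$ and $\mu>M(\lambda+h)$.* Here $\mu/2\le T\le\mu$, so $\mu\le2h^{-1/2}$. For integers $z\ge0$,

$$\phi_\lambda(z)\ge qz(z-1)-2z-\lambda\ge\psi(z):=\frac5\mu z(z-1)-2z-\mu.$$

Considering $z\ge1+2\mu/5$ and $z<1+2\mu/5$ separately shows that $\psi\ge-2-2\mu$. Moreover $\mathrm E\psi=2\mu$. Because $\mathrm E[Z^2(Z-1)^2]=\mu^4+4\mu^3+2\mu^2$, there is an absolute constant $M'$ with $\mathrm E\psi^2\le M'(1+\mu^2)$.

Take $M=\max(8,2M')$. Then $M'h(1+\mu^2)\le\mu/2+o(\mu)$. For small $h$, the expression in braces is at least $\mu\ge T$.

*Case 3: $T\le h^{-1/2}$ and $\mu\le M(\lambda+h)$.* Take $\psi=\phi_\lambda$ and write

$$\phi_\lambda(Z)=q\{(Z-\mu)^2-Z\}+(2qv+h^2q^2)(Z-\mu)+(qv^2+h^2q^2v).$$

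The first two terms are centered and orthogonal, and $\mathrm E[\{(Z-\mu)^2-Z\}^2]=2\mu^2$. Hence $\mathrm E\psi=qv^2+h^2q^2v$ and

$$\mathrm E\psi^2=2q^2\mu^2+(2qv+h^2q^2)^2\mu+(\mathrm E\psi)^2.$$

The bounds $q\mu\le M$, $qh\le1$ and $qv^2\le(M+1)T$ give

$$(2qv+h^2q^2)^2\mu\le M(8qv^2+2h)=O(T+h),\qquad|\mathrm E\psi|\le\tfrac32qv^2+\tfrac12h=O(T+h).$$

Thus $\mathrm E\psi^2=2q^2\mu^2+O\{h^{-1/2}(T+h)\}$, and the expression in braces in (12) equals

$$qv^2+h^2q^2v-hq^2\mu^2+o(T+h).$$

Clearing denominators verifies the identity

$$qv^2+h^2q^2v-hq^2\mu^2+h-T=q^2\Big\{\frac{\lambda\mu(\mu-\lambda-2h)^2}{\mu+\lambda}+h^3\Big\},$$

with $0/0=0$. Its right side is nonnegative. The expression in braces in (12) is therefore at least $T-h-o(T+h)$, which proves (11). ∎

### Theorem 3.1 proof

Inequality (2) follows from (6), from (7) with $\kappa=1/2$, and from a union bound.

The following *counting argument* will be used repeatedly. Suppose each unimportant score exceeds a threshold with probability at most $\delta e^{-t}$, and each important score fails to exceed it with probability at most $\delta e^{-u}$. Apply Markov's inequality to the number of errors of each kind. With probability at least $1-2\delta$, all important scores and at most $d-d_0$ unimportant scores exceed the threshold. The $d$ largest scores then include $D$. No independence among covariates is used.

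For $j\notin D$, the table $\pi_j$ is a product, so

$$2\hat e_j\le I(\hat\pi_j)\le\mathrm{KL}(\hat\pi_j,\pi_j).\tag{13}$$

By (7), $\Pr(N\hat e_j>t+z)\le\delta e^{-t}$.

For $j\in D$, (7) gives $N\,\mathrm{KL}(\hat\pi_j,\pi_j)\le2(u+z)$ except with probability at most $\delta e^{-u}$. On that event, (6) and the signal assumption give $N\hat e_j>t+z$. The counting argument proves the screening claim.

For the last claim, take $d=d_0$ and $\delta=\exp(-c'N^{1-\tau})$ with $c'$ small. ∎

### Theorem 3.2 proof

**Attainment.** Fix $\omega\in(0,1)$. Since $K=o(s)$, inequality (7) with $\kappa=\omega/4$ gives

$$\Pr\{N\,\mathrm{KL}(\hat\pi_j,\pi_j)>x+\omega s\}\le e^{-x-\omega s/2+o(s)}\qquad(0\le x\le s).$$

The same bound holds for the empirical class margin $\hat p$. Hence the following events occur together with probability tending to one, uniformly over all laws.

- At most $d-d_0$ unimportant covariates have $N\,\mathrm{KL}(\hat\pi_j,\pi_j)>t+\omega s$.
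- Every important covariate has $N\,\mathrm{KL}(\hat\pi_j,\pi_j)\le u+\omega s$.
- $N\,\mathrm{KL}(\hat p,p)\le\omega s$.

Work on these events. For $j\in D$, put $\tilde\pi_{rl}=\hat p_r\pi_j(l\mid r)$. The chain rule gives $\mathrm{KL}(\tilde\pi,\pi_j)=\mathrm{KL}(\hat p,p)$ and $\mathrm{KL}(\hat\pi_j,\tilde\pi)\le\mathrm{KL}(\hat\pi_j,\pi_j)$. Suppose $NI(\hat\pi_j)\le t+\omega s$. Then Lemma 4, applied to $\tilde\pi$ and $\hat\pi_j$, and (6) give

$$\sqrt{Ne_j}\le\sqrt{\Psi(t+\omega s,u+\omega s)}+\sqrt{3\omega s}.$$

By Lemma 3, $\Psi$ is homogeneous and uniformly continuous on compact sets, and $\Psi(t,u)\ge s/2$. For $\omega$ small enough in terms of $\eta$, the display contradicts $Ne_j\ge(1+\eta)\Psi(t,u)$.

So every important covariate has $NI(\hat\pi_j)>t+\omega s$. By (13), at most $d-d_0$ others do. Mutual information ranking therefore succeeds.

If $u=o(t)$, then $\Psi(t,u)\sim t/2$. On the same events, at most $d-d_0$ unimportant covariates have $N\hat e_j>(t+\omega s)/2$. Every important covariate has $\sqrt{N\hat e_j}\ge\sqrt{Ne_j}-\sqrt{3(u+\omega s)}$. For small $\omega$ and large $N$, this exceeds $\sqrt{(t+\omega s)/2}$, so WJS-SIS succeeds.

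**Impossibility.** It suffices to consider subsequences along which $(t/s,u/s)\to(\bar t,\bar u)$. Take the components $(x_i,y_i,a_i,b_i,c_i)$, $i\le2$, from Lemma 5.

Choose a fixed law $p$ on three classes and sets $S_i$ with $p(S_i)=b_{i1}$. Nested sets make this possible. Put $\tilde a_i(r)=a_{i1}/b_{i1}$ for $r\in S_i$ and $\tilde a_i(r)=a_{i2}/b_{i2}$ otherwise, and define $\tilde c_i$ in the same way from $c_i$. Define three column laws by assigning to category $i$, given $Y=r$, the probabilities

$$F_0:\ \frac sNx_i,\qquad F_1:\ \frac sNy_i\tilde a_i(r),\qquad F_*:\ \frac sNx_i\tilde c_i(r).$$

Category 3 receives the remaining probability. These laws exist for large $N$ because $s=o(N)$. By (1), the table corresponding to $F_1$ has

$$Ne\ge s\Gamma\ge(1-\eta)\Psi(t,u)$$

for large $N$.

Restrict attention to response vectors with $\max_r|\hat p_r-p_r|\le N^{-1/4}$. Under $F_*$, for $i=0,1$, the variable $\ln(dF_*/dF_i)$ is a sum of independent terms with total mean $s(C_i+o(1))$. Here category 3 contributes only $O(s^2/N)$ to the sum of the kl terms. Each summand is bounded, and is $O(s/N)$ except with probability $O(s/N)$. The total variance is therefore $O(s)$.

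Apply Lemma 6 with $G_i=F_i$, $G_*=F_*$ and $E$ the whole space. Its assumptions 2 and 3 follow from Chebyshev's inequality when $\bar t>0$ and $\bar u>0$, respectively. If $\bar t=0$ then $F_*=F_0$, and if $\bar u=0$ then $F_*=F_1$. ∎

### Theorem 3.3 proof

Put $\Lambda=\sqrt K(\sqrt t+\sqrt u)\asymp\sqrt{Ks}$ and $\bar\omega=1-\omega$. Let $N_r$ be the class counts. Under (C3), $h\to0$ and $R,L\to\infty$.

**Attainment.** Fix a covariate with table $\pi$.

*Step 1: reduction to Poisson counts.* For $n\ge m$, a Poisson variable with mean $\bar\omega n$ exceeds $n$ with probability at most $e^{-\omega^2n/2}\le1/\{2(R+L)\}$. In each pass, the joint law of the conditioned subset sizes is therefore at most twice the unconditioned Poisson law.

Consider the following ideal experiment. Draw $(N_r)$ and compute $\nu$. Draw independent Poisson counts $W_{rl}$ with means $\nu_r\pi(l\mid r)$. Their totals $W_{+l}$ have means $\zeta_l=\sum_r\nu_r\pi(l\mid r)$. Compute $\nu'$ from these totals. Finally, draw independent Poisson counts $Z_{rl}$ with means

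$$\mu_{rl}=\nu'_l\,\nu_r\pi(l\mid r)/\zeta_l\qquad(0/0=0).$$

The actual law of $(\nu,\nu',Z)$ is at most four times the ideal law. Indeed, removing the conditioning in the first pass costs a factor 2 and produces $W$. Given $\nu$ and the totals $W_{+l}$, the categories of $W$ are independent multinomial vectors with probabilities $\nu_r\pi(l\mid r)/\zeta_l$. Random subsampling preserves this form. Removing the conditioning in the second pass costs another factor 2 and produces $Z$.

*Step 2: unimportant covariates.* If $\pi$ is a product, then $\mu=\lambda$. Since $K\alpha^2\ge t+\omega^2s$ and $Kh^3=o(s)$, Lemma 7 and Markov's inequality give

$$\Pr(V_j>K\alpha^2)\le4e^{3Kh^3-K\alpha^2}=o(e^{-t}).\tag{14}$$

*Step 3: trimming preserves the signal.* By (5), (7) and (8), with ideal probability at least $1-2e^{-2s}$,

$$H^2\{(N_r),Np\}\le2R+4s,\qquad H^2\{(W_{+l}),\zeta\}\le3L+4s.$$

For a discarded class, $Np_r\le2(\sqrt{N_r}-\sqrt{Np_r})^2+2m$, and the same bound applies to discarded categories. On this event, therefore,

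$$H^2(\nu,\bar\omega Np)\le Q,\qquad H^2(\nu',\bar\omega\zeta)\le Q,\qquad Q:=(R+L)(2m+6)+8s=o(\Lambda).$$

Passing through the array $\bar\omega\nu_r\pi(l\mid r)$ gives $H(\mu,\bar\omega^2N\pi)\le2\sqrt Q$. Taking category margins gives $H(\nu',\bar\omega^2N\pi_+)\le2\sqrt Q$.

Since $Q=o(N)$, the vector $\nu$ is nonzero. The Euclidean inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ shows that

$$H\Big(\nu\Big/\sum_r\nu_r,\ p\Big)\le2\sqrt{Q/(\bar\omega N)}.$$

Changing the two factors of $\lambda$ one at a time now gives $H(\lambda,\bar\omega^2N\,p\otimes\pi_+)\le4\sqrt Q$. By (5) and the triangle inequality,

$$\sqrt{\mathrm{JS}(\mu,\lambda)}\ge\bar\omega\sqrt{Ne(\pi)}-6\sqrt Q.\tag{15}$$

*Step 4: important covariates.* Suppose $Ne(\pi)\ge(1+\eta)\Lambda$. Choose $\omega$ so small that

$$2\bar\omega^3(1+\eta)>(2+\omega)(1+2\omega).$$

Since $Kh\le(1+2\omega)\Lambda$ and $\Delta\ge2\,\mathrm{js}$, inequality (15) implies, for large $N$,

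$$\bar\omega\sum_{r,l}\Delta(\mu_{rl},\lambda_{rl})\ge(2+\omega)Kh.$$

Condition on class counts and totals in the event of Step 3. Markov's inequality for $e^{-kV_j}$ and (11) bound the ideal probability of $V_j\le K\alpha^2$ by

$$\exp(K\alpha\beta-\beta Kh)=e^{-K\beta^2}\le e^{-u-\omega^2s}.$$

In the actual experiment, therefore,

$$\Pr(V_j\le K\alpha^2)\le4e^{-u-\omega^2s}+8e^{-2s}=o(e^{-u}).$$

This bound and (14) are uniform over the model. The counting argument proves attainment.

**Impossibility.** Fix a small $\omega\in(0,1/4)$. For the rest of the proof, put

$$\sigma^2=\frac{\omega}{\bar\omega},\qquad\lambda=\frac{2\bar\omega\Lambda}{\sigma^2K}\to0,\qquad n=\frac{(1+\omega)N}R.$$

*Step 1: the prior.* Let $Y$ be uniform. For each important covariate, draw independent variables $\xi_{rl}$, $r\le R$, $l<L$, equal to 0 with probability $\omega$ and to $1/\bar\omega$ otherwise. They have mean 1 and variance $\sigma^2$. Let the conditional law in class $r$ be proportional to

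$$(\lambda\xi_{r1},\dots,\lambda\xi_{r,L-1},\,n).\tag{16}$$

For unimportant covariates, set every $\xi_{rl}=1$.

By (C3), $L\lambda/n\to0$. Hence $\pi_{+l}=(1+o(1))\lambda\bar\xi_l/n$ uniformly for $l<L$, where $\bar\xi_l=R^{-1}\sum_r\xi_{rl}$. A cell of probability zero contributes $\pi_{+l}/(2R)$ to $e(\pi)$, so

$$Ne(\pi)\ge(1-o(1))\frac{\lambda U}{2(1+\omega)},\qquad U=\sum_{r,\,l<L}\mathbf 1\{\xi_{rl}=0\}\,\bar\xi_l.$$

Here $\mathrm EU=\omega(R-1)(L-1)\sim\omega K$. If $z_l$ is the number of zeros in category $l$, then $U=\sum_lz_l(R-z_l)/(\bar\omega R)$. So changing one $\xi_{rl}$ changes $U$ by at most 2.

McDiarmid's bounded differences inequality gives $U\ge\bar\omega\omega K$ except with probability at most $e^{-cK}$, where $c=c(\omega)>0$. Since $u=o(K)$, with probability tending to one all important covariates satisfy

$$Ne_j\ge(1-o(1))\frac{\bar\omega^3}{1+\omega}\Lambda\ge(1-\eta)\Lambda,$$

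provided $\omega$ is small enough.

*Step 2: a Poisson experiment.* Pass to a subsequence along which $\sqrt t/(\sqrt t+\sqrt u)\to w\in[0,1]$. Let

$$Q_0=\mathrm{Poisson}(\lambda),\qquad Q_1=\mathrm E_\xi\,\mathrm{Poisson}(\lambda\xi),\qquad Q_*=(1-w)Q_0+wQ_1.$$

For $i\in\{0,1,*\}$, let $G_i$ generate independent cell counts, with law $Q_i$ for $l<L$ and law $\mathrm{Poisson}(n)$ for $l=L$. It then orders the observations within each class uniformly at random. Let $E$ be the event that every class $r$ has at least $N_r$ observations. On $E$, form a column from the first $N_r$ observations of each class.

Given $\xi$ and the class totals, these observations are independent draws from the normalized vectors (16). So the image of $G_i$ restricted to $E$ is at most $F_i$ for $i=0,1$.

Since $R\ln R=o(N)$, Chernoff bounds give $\max_rN_r\le(1+\omega/2)N/R$ with probability tending to one. For such response vectors, category $L$ alone supplies enough observations in every class with probability tending to one. Hence $G_*(E)\to1$.

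*Step 3: likelihood ratios.* With $\xi'$ an independent copy of $\xi$,

$$\sum_z\frac{\{Q_1(z)-Q_0(z)\}^2}{Q_0(z)}=\mathrm Ee^{\lambda(\xi-1)(\xi'-1)}-1=(1+o(1))\frac{\lambda^2\sigma^4}2.\tag{17}$$

Also $Q_1(0)\ge Q_0(0)$ by Jensen's inequality, and $Q_1(z)/Q_0(z)=\bar\omega^{1-z}e^{-\lambda\sigma^2}$ for $z\ge1$. Thus $Q_1$ and $Q_*$ are both at least $(1-o(1))Q_0$, uniformly in $z$.

Now use the elementary bounds

$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{2\min(x,y)},\qquad x\ln^2\frac xy\le\frac{(x-y)^2}y.$$

Since $K\lambda^2\sigma^4/4=\bar\omega^2(\sqrt t+\sqrt u)^2$, the first bound and (17) give

$$\mathrm{KL}(G_*,G_0)\le(1+o(1))\,\bar\omega^2w^2(\sqrt t+\sqrt u)^2,$$

$$\mathrm{KL}(G_*,G_1)\le(1+o(1))\,\bar\omega^2(1-w)^2(\sqrt t+\sqrt u)^2.$$

The second bound shows that both log-likelihood ratios have variance $O(K\lambda^2)=O(s)$ under $G_*$.

If $w>0$, then $t\asymp s$ and the first divergence is at most $(\bar\omega^2+o(1))t$. If $w<1$, then $u\asymp s\to\infty$ and the second is at most $(\bar\omega^2+o(1))u$. In these cases Chebyshev's inequality gives assumptions 2 and 3 of Lemma 6, respectively, with $c_0=\omega$. If $w=0$ then $G_*=G_0$, and if $w=1$ then $G_*=G_1$. Lemma 6 now gives $\mathcal S\{(1-\eta)\Lambda/N\}\to0$. ∎
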